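# Approximate Logical Equivariance in Row-Major Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong et al. (2026) proved that a row-major relative-score attention head on a square grid is exactly equivariant to rotations and reflections only if its scores collapse to two or three offset classes. We determine what remains of this collapse when the symmetry is approximate. On an $m$-dimensional grid of side $n\ge3$, a head whose output is equivariant up to $\varepsilon$ lies within $O(n\varepsilon)$ of a collapsed head. More generally, it can be reproduced to accuracy $\delta$ with $O(\min\{n,1+n\varepsilon/\delta\}^m)$ offset classes. A rotary head of fixed dimension shows that both bounds are optimal up to constants. The constants depend only on $m$, and the scores may be unbounded or masked. At $\varepsilon=0$ we recover the two or three classes, now in every dimension and without a self-edge. A separate bound shows that transforming the hidden channels does not avoid the collapse.

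## 1 Introduction

A symmetry acquired through training usually holds only up to some error. A structural theorem about exact symmetry applies to such a model only if its conclusion survives that error.

The serialization rigidity theorem of Hong et al. (2026) is a theorem of this kind. Flatten an $n\times n$ board row by row, and let attention scores depend on position through the offset $d$ in the resulting sequence. If a full, unmasked head commutes with the eight symmetries of the square, it can use position only to recognize $d=0$ and, for odd $n$, the parity of $d$.

Small errors can change this picture. The score $\cos(2\pi d/n)+\cos(2\pi d/n^2)$ is equivariant up to $4\pi/n$, yet it prefers nearby cells to cells half a board away by a fixed margin. We therefore ask how small the error must be to force the collapse, and how much positional information a larger error permits.

We answer both questions up to constant factors:

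- **Robust rigidity.** Approximate equivariance of the output is equivalent to approximate tying of the scores, with constants independent of $n$. Error $\varepsilon$ forces the collapse up to $O(n\varepsilon)$, in every dimension and with no bound on the scores (Theorem 4.1).
- **The full trade-off.** The factor $n$ is necessary. In the worst case, $\Theta(\min\{n,1+n\varepsilon/\delta\}^m)$ offset classes are needed at accuracy $\delta$ (Theorem 4.2 and Corollary 4.3).
- **Masks and channels.** Hong et al. exclude masked self-edges and nontrivial actions on hidden channels. Each of these settings turns out to force the same offset classes (Theorem 4.1 and Proposition 4.4).

## 2 Related Work

**Exactly equivariant attention.** Romero and Cordonnier (2021) obtain equivariant attention from positional encodings adapted to the group. Ông and Bökman (2026) characterize multi-head layers that are equivariant to an action on token features, without positional encodings. Kazemian et al. (2026) show that one sequence-relative bias cannot isolate certain neighborhoods of a flattened grid. The closest work is Hong et al. (2026), whose model and offset classes we adopt. Their proof removes the additive ambiguity of softmax through the self-edge. That step gives no uniform bound on output errors, because the self-edge may carry almost no weight.

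**Approximate equivariance.** Wang et al. (2022) study models with bounded equivariance error, and McNeela (2023) relates such errors to Ulam stability. For unrestricted maps, group averaging shows that the error is comparable to the distance from an equivariant map (see Berndt and Stühmer, 2026). Averaging does not preserve the family of row-major heads. Within that family, we show that the two quantities can differ by a factor of order $n$.

**Leapers and routing.** In two dimensions, the identifications between displacements are the moves of a $\{1,n\}$-leaper on a board of side $2n-1$. Knuth (1994) characterized the connected leaper graphs, and this board is just too small for his criterion. We also use the idea of factoring a permutation into rounds of local moves, as in Alon, Chung, and Graham (1994). The facts we need about both are proved below.

## 3 Approximate Logical Equivariance

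### 3.1 Grids, offsets, and heads

Fix $m\ge2$ and $n\ge3$, and put
$$
\Lambda=\{0,\dots,n-1\}^m,\qquad B=\{1-n,\dots,n-1\}^m,\qquad p(z)=\sum_{i=1}^m n^{i-1}z_i,\qquad N=n^m.
$$
Cells $u,v\in\Lambda$ have displacement $v-u\in B$ and offset $p(v-u)\in\Delta=\{1-N,\dots,N-1\}$. Let $G$ be the symmetry group of the cube, which is $D_4$ when $m=2$. It acts on $\Lambda$, and it acts on $B$ by signed permutations of the coordinates, with $gv-gu=g(v-u)$. On arrays indexed by cells it acts by $(\Pi_gQ)_{gu}=Q_u$.

Let $\mathcal Q$ and $\mathcal K$ be arbitrary nonempty sets of queries and keys. A *head* is a family of functions $\ell_d:\mathcal Q\times\mathcal K\to[-\infty,\infty)$, $d\in\Delta$. It computes
$$
A_{uv}(Q,K)=\operatorname{softmax}_v\ \ell_{p(v-u)}(Q_u,K_v),\qquad \operatorname{Att}_\ell(Q,K,V)=A(Q,K)V.
$$
The value $-\infty$ represents a mask. We require only that every row has a finite score on every input.

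The *rigid classes* are $\{0\}$ and $\Delta\setminus\{0\}$ when $n$ is even. When $n$ is odd, the second class is split by parity. A head is *collapsed* if $d\mapsto\ell_d$ is constant on each rigid class.

### 3.2 Measures of error

We measure symmetry and approximation at the output. With suprema over all $Q,K$ and all $V$ with entries in $[-1,1]$, define
$$
\operatorname{def}(\ell)=\max_{g\in G}\ \sup\big\|\operatorname{Att}_\ell(\Pi_gQ,\Pi_gK,\Pi_gV)-\Pi_g\operatorname{Att}_\ell(Q,K,V)\big\|_\infty,
$$
$$
\operatorname{dist}(\ell,\ell')=\sup\big\|\operatorname{Att}_\ell(Q,K,V)-\operatorname{Att}_{\ell'}(Q,K,V)\big\|_\infty.
$$
Here $\|\cdot\|_\infty$ is the largest absolute entry. Each quantity is a worst-case $\ell^1$ distance between attention rows, so each is at most $2$.

The corresponding error in the scores is
$$
\operatorname{tie}(\ell)=\sup_{g\in G,\ q\in\mathcal Q,\ K:B\to\mathcal K}\ 
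\frac{\sum_{z\in B}\big|e^{\ell_{p(gz)}(q,K_z)}-e^{\ell_{p(z)}(q,K_z)}\big|}{\sum_{z\in B}e^{\ell_{p(z)}(q,K_z)}}.
$$
It vanishes exactly when $\ell_{p(gz)}=\ell_{p(z)}$ for all $g$ and $z$, which is the tying condition of Hong et al.

## 4 Robust Serialization Rigidity

### 4.1 Positional information under approximate symmetry

**Theorem 4.1 (Robust serialization rigidity).** There is a constant $C$, depending only on $m$, such that the following hold for every $n\ge3$ and every head $\ell$.

1. $C^{-1}\operatorname{def}(\ell)\le\min\{1,\operatorname{tie}(\ell)\}\le C\operatorname{def}(\ell)$.
2. For every integer $L\ge1$, there is a partition of $\Delta$ into at most $1+2\lceil n/(2L)\rceil^m$ classes, and a head $\bar\ell$ constant on these classes, with
$$\operatorname{dist}(\ell,\bar\ell)\le CL\operatorname{def}(\ell).$$
The partition depends only on $m$, $n$, and $L$.
3. The head $\ell$ is exactly equivariant if and only if it is collapsed. In general, some collapsed head $\bar\ell$ satisfies
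$$\operatorname{dist}(\ell,\bar\ell)\le Cn\operatorname{def}(\ell).$$

For $n\ge3$, the theorem of Hong et al. is the case of $m=2$, finite scores, and $\operatorname{def}(\ell)=0$. Taking scores that ignore content shows that the $G$-invariant row-major kernels form a space of dimension two or three for every $m$.

The main difficulty is part 1, because a symmetry compares two rows with unknown softmax normalizers. We first use reflections that exchange two displacements within one row, where the normalizer cancels. These reflections let us copy heavy keys to positions where tying is already known, and the copies then determine the remaining normalizers. Part 2 averages the weights over blocks, using $O(L)$ rounds of local moves. Appendices A.1–A.5 contain the proof.

### 4.2 A rotary head attains the bounds

**Theorem 4.2 (Sharpness).** There is $c>0$, depending only on $m$, with the following property. For every $n\ge3$ and $\varepsilon>0$, there is a head $\ell$ with $\operatorname{def}(\ell)\le\varepsilon$ such that:

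1. Every exactly equivariant head is at distance at least $c\min\{1,n\varepsilon\}$ from $\ell$.
2. If $\varepsilon\le\delta\le1/2$, every head within distance $\delta$ of $\ell$ has at least $c(n\varepsilon/\delta)^m$ distinct score functions.

The head has the RoPE form $\ell_d(q,k)=q^\top R_dk$ (Su et al., 2024), with queries and keys in subsets of $\mathbb R^{2m^2+1}$ and frequencies depending on $n$.

Let $\kappa(n,\varepsilon,\delta)$ be the least $r$ such that every head with $\operatorname{def}(\ell)\le\varepsilon$, over any query and key sets, is within distance $\delta$ of a head with at most $r$ distinct score functions.

**Corollary 4.3 (Number of offset classes).** For $\varepsilon\ge0$ and $0<\delta\le1/2$,
$$
\kappa(n,\varepsilon,\delta)=\Theta\big(\min\{n,\ 1+n\varepsilon/\delta\}^m\big),
$$
with constants depending only on $m$.

At fixed accuracy, the number of classes stays bounded as the grid grows exactly when $\varepsilon=O(1/n)$. Any fixed positive error permits order $n^m$ classes, the same order as with no symmetry requirement. Both statements are proved in Appendix A.6.

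### 4.3 Transformed hidden channels

A symmetry may also change the content of queries and keys. Given arbitrary maps $\alpha_g:\mathcal Q\to\mathcal Q$ and $\gamma_g:\mathcal K\to\mathcal K$, put $(g\cdot Q)_{gu}=\alpha_g(Q_u)$ and $(g\cdot K)_{gu}=\gamma_g(K_u)$. In this setting we measure error multiplicatively.

**Proposition 4.4 (Arbitrary channel actions).** Suppose that all scores are finite and that
$$
\big|\log A_{gu,gv}(g\cdot Q,g\cdot K)-\log A_{uv}(Q,K)\big|\le\varepsilon\qquad\text{for all }g,u,v,Q,K.
$$
Then $|\ell_d(q,k)-\ell_{d'}(q,k)|\le12mn\varepsilon$ for all $q,k$ and all $d,d'$ in the same rigid class.

If $G$ acts on the channels by representations, with the same representation on values and outputs, exact equivariance gives the hypothesis with $\varepsilon=0$. Such a head is therefore collapsed. The proof is in Appendix A.7.

## 5 Limitations and Discussion

Like the exact theorem, our results concern one head whose queries, keys, and values vary independently. They do not constrain a deep network whose layers compensate for one another. Errors are worst-case over inputs and cells, and masks may depend on position only through the offset. The constant in Theorem 4.1 is large, so the theorem gives the correct dependence on $n$ but no useful numerical bound for Sudoku. We have not proved its additive-error version for nontrivial channel actions.

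The group cannot in general be reduced. For $m=2$, a quarter turn multiplies offsets by $n$ modulo $n^2+1$. Scores that are constant on the orbits of this multiplication are exactly rotation-equivariant and can have $n^2/4$ or more classes.

## 6 Conclusion

Serialization rigidity survives equivariance errors well below $1/n$ and can fail at that scale. For larger errors, the positional information available to a row-major head grows polynomially, with exponent equal to the dimension of the grid. Rotary heads attain this growth.

## A Proofs

Throughout, $C$ and $c$ denote positive constants that depend only on $m$ and may change between lines. The words "bounded" and "small" also refer to thresholds depending only on $m$. We write $t=n-1$, and $e_i$ is the $i$th unit vector.

### A.1 Windows and the cost of a map

Fix a query $q$ and put $w_z(k)=\exp\ell_{p(z)}(q,k)$ for $z\in B$. All estimates below are uniform in $q$.

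A *window* is a set $W=\Lambda-u$ with $u\in\Lambda$. The map $p$ sends each window bijectively onto $N$ consecutive integers. The $2^m$ closed orthants of $B$ are windows. Hence each fiber of $p$ in $B$ has at most $2^m$ points, and the fiber of $0$ is $\{0\}$.

For a labeling $K:B\to\mathcal K$, let $M_S(K)=\sum_{z\in S}w_z(K_z)$ and $M(K)=M_B(K)$. The definition of a head gives $M_W(K)>0$ for every window. Let $\varepsilon=\operatorname{def}(\ell)$. Comparing row $u$ with row $gu$ gives, for all $W$, $g$, and $K$,
$$
\sum_{z\in W}|w_z(K_z)-\lambda w_{gz}(K_z)|\le\varepsilon M_W(K),
\qquad \lambda=\frac{M_W(K)}{\sum_{z\in W}w_{gz}(K_z)}>0. \tag{1}
$$

For an array $F=(F_z(k))$ and a map $\rho:B\to B$, put $(F\circ\rho)_z=F_{\rho z}$ and
$$
\|F\|=\sup_K\frac{\sum_{z\in B}|F_z(K_z)|}{M(K)},\qquad \operatorname{cost}(\rho)=\|w\circ\rho-w\|.
$$
Thus $\operatorname{tie}(\ell)$ is the supremum of $\operatorname{cost}(g)$ over $g$ and $q$.

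For a permutation $\tau$, testing $F$ on $K\circ\tau^{-1}$ gives the first inequality below. The identity $w\circ\tau\tau'-w=(w\circ\tau-w)\circ\tau'+(w\circ\tau'-w)$ then gives the second, for permutations $\tau,\tau'$:
$$
\|F\circ\tau\|\le(1+\operatorname{cost}\tau)\|F\|,\qquad
1+\operatorname{cost}(\tau\tau')\le(1+\operatorname{cost}\tau)(1+\operatorname{cost}\tau'). \tag{2}
$$

Let $\mathcal S$ be a set of boundedly many permutations of $B$. A map $\rho$ is *$\mathcal S$-local* if each $\rho z$ is obtained from $z$ by a word of bounded length in $\mathcal S$. The word may depend on $z$.

**Lemma A.1 (Local maps).** Suppose every member of $\mathcal S$ has cost at most $\eta\le1$. Then an $\mathcal S$-local map $\rho$ is at most $C$-to-one, $\operatorname{cost}(\rho)\le C\eta$, and $\|F\circ\rho\|\le C\|F\|$.

*Proof.* There are boundedly many words $\tau_1,\dots,\tau_r$ of the allowed length. Each is a permutation, of cost at most $C\eta$ by (2). Since $\rho z\in\{\tau_1z,\dots,\tau_rz\}$ for every $z$, the fibers of $\rho$ have at most $r$ points. For the same reason, $\operatorname{cost}(\rho)\le\sum_j\operatorname{cost}(\tau_j)$ and $\|F\circ\rho\|\le\sum_j\|F\circ\tau_j\|$. Now apply (2). ∎

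Let $\theta$ permute each fiber of $p$ cyclically. It has cost $0$, and it connects any two points with the same offset in boundedly many steps. In particular it implements the *carry*
$$
z\longmapsto z-\operatorname{sgn}(z_i)(ne_i-e_{i+1})\qquad(i<m,\ z_i\ne0) \tag{3}
$$
whenever the result lies in $B$. A carry replaces $|z_i|$ by $n-|z_i|$ and adds $\operatorname{sgn}(z_i)$ to $z_{i+1}$.

### A.2 Reflections inside one window

In Appendices A.2 and A.3 we assume that $\varepsilon$ is small.

**Lemma A.2 (Symmetric labelings suffice).** Let $\sigma$ be an involution of $B$ and let $\eta\le1$. Suppose $\sum_z|w_{\sigma z}(K_z)-w_z(K_z)|\le\eta M(K)$ whenever $K\circ\sigma=K$. Then $\operatorname{cost}(\sigma)\le2\eta$.

*Proof.* Take any $K$. Let $I$ be the set of fixed points of $\sigma$, and let $S$ contain one point from each two-cycle. Put $E_S=\sum_{z\in S}|w_{\sigma z}(K_z)-w_z(K_z)|$. Apply the hypothesis to the symmetric labeling that agrees with $K$ on $I\cup S$. This gives
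$$2E_S\le\eta\big(M_I(K)+2M_S(K)+E_S\big).$$
Add the same inequality for $\sigma S$. The total error $E=E_S+E_{\sigma S}$ satisfies $2E\le\eta(2M(K)+E)$, so $E\le2\eta M(K)$. ∎

Let $g\in G$ be an involution, and let $S$ be a $g$-invariant subset of a window $W$. Suppose $K_{gz}=K_z$ on $S$. Combining (1) with $(1+\lambda)|a-b|\le|a-\lambda b|+|b-\lambda a|$ gives
$$
\sum_{z\in S}|w_z(K_z)-w_{gz}(K_z)|\le2\varepsilon M_W(K). \tag{4}
$$
The *mirror* $\sigma_{g,W}$ acts as $g$ on $W\cap gW$ and as the identity elsewhere. By (4) and Lemma A.2, its cost is at most $4\varepsilon$.

No mirror or carry moves the corner $z^*=(t,\dots,t)$, so it needs a separate argument. Put $z^\circ=(1,t-1,t,\dots,t)$.

**Lemma A.3 (Corner swaps).** The transposition of $z^*$ and $z^\circ$ has cost at most $12\varepsilon$. So does the transposition of $-z^*$ and $-z^\circ$.

*Proof.* Let $\phi\in G$ negate the first coordinate, and put $b=N-2n+1$. Then
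$$p(\phi z^*)=p(z^\circ)=b,\qquad p(\phi z^\circ)=b-2.$$
Suppose $K_{z^*}=K_{z^\circ}=k$. For each $z\in\Lambda$, assign the key $K_z$ to the offset $p(\phi z)$. This labels the offsets in $[1-n,N-n]$, and both $b$ and $b-2$ receive $k$. Give the further offset $N-n+1$ the same key as $N-n-1$. Let $a_d$ be the weight of offset $d$ with its key, and put
$$
Z=\sum_{d=1-n}^{N-n}a_d,\qquad x=|a_b-a_{b-2}|,\qquad y=|a_{N-n+1}-a_{N-n-1}|.
$$

The window $\phi\Lambda+e_1$ has offsets $[2-n,N-n+1]$, so its mass under these keys is at most $Z+a_{N-n+1}\le2Z+y$. Since $n\ge3$, it contains the four points $z^\circ$, $\phi z^\circ$, and $(\pm1,t,\dots,t)$. Their offsets are $b$, $b-2$, and $N-n\pm1$. Applying (4) to these four points gives $x+y\le\varepsilon(2Z+y)$, and hence $x\le2\varepsilon Z$.

Now use (1) with the window $\Lambda$, the element $\phi$, and the original labeling. Here $\lambda=M_\Lambda(K)/Z$, so
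$$|w_{z^*}(k)-w_{z^\circ}(k)|\le\varepsilon M_\Lambda(K)+\lambda x\le3\varepsilon M(K).$$
Lemma A.2 applies with $\eta=6\varepsilon$. Negating all displacements and offsets proves the second claim. ∎

Put $h=\lfloor t/2\rfloor$. Let $\mathcal S_0$ consist of $\theta$, the two corner swaps, and the mirrors of the $3^m$ windows whose factors are among $[0,t]$, $[-t,0]$, and $[-h,t-h]$. These are boundedly many permutations, each of cost at most $12\varepsilon$. Define the $G$-invariant set
$$T=\{z\in B:\ |z_i|<n/2\text{ for some }i\}.$$

**Lemma A.4 (Reachability).** Words of bounded length in $\mathcal S_0$ can take

1. any $z\in T$ to $gz$, for any $g\in G$;
2. any $z\in B$ into $T\cap O$, for any orthant $O$.

*Proof.* The mirrors of an orthant include the signed transpositions that preserve it. They rearrange the absolute values of the coordinates arbitrarily within that orthant. If $|z_i|<n/2$, then $|z_i|\le h$, so a mirror changes the sign of $z_i$. A point of $T$ can therefore enter any adjacent orthant: move a small absolute value to the relevant coordinate and change its sign. This proves the first claim.

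For the second claim it now suffices to reach $T$. Suppose all $|z_i|\ge n/2$. There are three cases.

- *The absolute values are not all equal.* Rearrange them so that $|z_1|$ is largest and $|z_2|$ is smallest. Then $|z_1|>n/2$ and $|z_2|<t$, so the carry with $i=1$ lands in $T$.
- *They all equal some $x<t$.* The carry with $i=1$ stays in $B$ and produces the absolute values $n-x$ and $x\pm1$. Either the result is in $T$, or $x=n/2$ and the first case applies to it.
- *They all equal $t$.* If two consecutive coordinates have opposite signs, the carry between them stays in $B$ and produces the absolute value $1<n/2$. Otherwise $z=\pm z^*$, and a corner swap takes it to $\pm z^\circ\in T$. ∎

### A.3 From output symmetry to score tying

**Proposition A.5 (Approximate tying).** If $\varepsilon$ is small, then $\operatorname{cost}(g)\le C\varepsilon$ for every $g\in G$.

*Proof.* The map that equals $g$ on $T$ and the identity elsewhere is $\mathcal S_0$-local. By Lemma A.1, every labeling satisfies
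$$
\sum_{z\in T}|w_{gz}(K_z)-w_z(K_z)|\le C\varepsilon M(K). \tag{5}
$$
Fix $K$ and an orthant $O$. Put $S=O\setminus T$, $M=M(K)$, and
$$
X=M_S(K),\qquad Y=\sum_{z\in S}w_{gz}(K_z),\qquad E=\sum_{z\in S}|w_{gz}(K_z)-w_z(K_z)|.
$$
Since $2^m$ orthants cover $B$, it suffices to prove $E\le C\varepsilon M$.

*Case $Y\le X$.* By Lemma A.4, there are $r\le C$ words of bounded length such that each point of $S$ is sent into $O\cap T$ by one of them. Hence some word $\tau$ and some $S'\subseteq S$ satisfy $\tau S'\subseteq O\cap T$ and $M_{S'}(K)\ge X/r$.

Define $K'$ by placing $K_z$ at $\tau z$ for $z\in S'$ and keeping all other labels. Then $K'=K$ on $S$. Since $\operatorname{cost}(\tau)\le C\varepsilon$,
$$
M(K')\le CM,\qquad a:=M_{O\cap T}(K')\ge X/r-C\varepsilon M.
$$
Put $a'=\sum_{z\in O\cap T}w_{gz}(K'_z)$. Applying (5) to $K'$ gives $|a-a'|\le C\varepsilon M$. Applying (1) to $O$, $g$, and $K'$ gives
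$$
|a-\lambda a'|+\sum_{z\in S}|w_z(K_z)-\lambda w_{gz}(K_z)|\le C\varepsilon M.
$$
Consequently
$$
|\lambda-1|\,a'\le C\varepsilon M,\qquad E\le C\varepsilon M+|\lambda-1|\,Y.
$$
If $a'\ge X/(2r)$, then $Y\le2ra'$, and these two bounds give $E\le C\varepsilon M$. Otherwise $X/(2r)>a'\ge X/r-C\varepsilon M$. Then $X\le C\varepsilon M$, and $E\le X+Y\le2X$ gives the same conclusion.

*Case $Y>X$.* Define $\tilde K$ by placing $K_z$ at $gz$ for $z\in S$ and keeping all other labels. Replacing $(O,g,K)$ by $(gO,g^{-1},\tilde K)$ exchanges $X$ and $Y$ and preserves $E$. Also $M(\tilde K)\le M+Y\le2M+E$. The first case gives $E\le C\varepsilon(2M+E)$. Since $\varepsilon$ is small, $E\le C\varepsilon M$. ∎

### A.4 From score tying to output bounds

Now put $\eta=\operatorname{tie}(\ell)$ and $\mathcal S_1=G\cup\{\theta\}$. Every member of $\mathcal S_1$ has cost at most $\eta$.

For $z\in\Lambda\subseteq B$ and $i\ne j$ with $z_j\ge1$, a *leap* is the replacement
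$$
(z_j,z_i)\longmapsto(n-z_j,\ z_i\pm1), \tag{6}
$$
with either sign for which the result lies in $\Lambda$. A bounded word in $\mathcal S_1$ implements it. Indeed, move coordinates $j,i$ to positions $1,2$, give the first the chosen sign, and apply (3). Then make the first coordinate positive and restore the order.

**Lemma A.6 (One window controls the total mass).** Suppose $\eta$ is small. Let $W$ be a window and let $\iota:W\to B$ satisfy $p\circ\iota=p$. Then, for every array $F$ and every $K:W\to\mathcal K$,
$$
\sum_{z\in W}|F_{\iota z}(K_z)|\le C\|F\|\,M_W(K).
$$

*Proof.* We first construct an $\mathcal S_1$-local map $\rho:B\to W$. Given $z$, make its coordinates nonnegative. If $z_m>n/2$, apply a leap with $j=m$. Then make the first $m-1$ coordinates nonpositive. The resulting point $z'$ satisfies $-n^{m-1}<p(z')\le N/2$, so $|p(z')|\le\lfloor N/2\rfloor$. The set $p(W)$ consists of $N$ consecutive integers including $0$, so it contains $p(z')$ or $p(-z')$. A negation, if needed, and a power of $\theta$ now reach $W$.

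Put $\hat K=K\circ\rho$. By Lemma A.1,
$$
M(\hat K)\le\sum_{z\in B}w_{\rho z}(K_{\rho z})+\operatorname{cost}(\rho)M(\hat K)\le CM_W(K)+C\eta M(\hat K).
$$
Hence $M(\hat K)\le CM_W(K)$. The map $\iota$ is injective and $w_{\iota z}=w_z$. Placing $K_z$ at $\iota z$ for each $z\in W$ therefore increases the mass of $\hat K$ by at most $M_W(K)$. Apply the definition of $\|F\|$ to the resulting labeling. ∎

We also use the following bound for nonzero, nonnegative vectors:
$$
\left\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\right\|_1\le\frac{2\|a-b\|_1}{\|a\|_1}. \tag{7}
$$

*Proof of Theorem 4.1(1).* Proposition A.5 gives the second inequality when $\varepsilon$ is small. Otherwise it holds after increasing $C$. When $\eta$ is small, apply Lemma A.6 to $F=w\circ g-w$ with $\iota$ the inclusion, and then apply (7). This gives $\operatorname{def}(\ell)\le C\eta$. Otherwise the first inequality follows from $\operatorname{def}(\ell)\le2$. ∎

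### A.5 Averaging over blocks

For $\xi\in\{0,1\}^m$, let
$$\Omega_\xi=\{z\in\{1,\dots,t\}^m:\ z\equiv\xi\pmod2\}.$$
Put $\Omega=\Omega_0$ for even $n$, and $\Omega=\Omega_0\cup\Omega_{e_1}$ for odd $n$.

**Lemma A.7 (Reduction to one or two boxes).** There is an $\mathcal S_1$-local map $\rho:B\to\Omega\cup\{0\}$ with $\rho^{-1}(0)=\{0\}$. For odd $n$, it sends points with nonzero even offset to $\Omega_0$ and points with odd offset to $\Omega_{e_1}$. Moreover, two points of $\Omega$ that differ by $\pm2e_i$ are two leaps apart.

*Proof.* Given $z\ne0$, make its coordinates nonnegative and choose $j$ with $z_j\ge1$. At most $m-1$ leaps with this $j$ make all coordinates positive.

Since $n\ge3$, every leap from $\{1,\dots,t\}^m$ has a choice of sign that stays in this box. Modulo $2$, the leap adds $ne_j+e_i$. For even $n$ these are the unit vectors, and for odd $n$ they are the sums of two distinct unit vectors. At most $m$ further leaps therefore reach $\Omega$.

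For odd $n$ we have $p(z)\equiv\sum_iz_i\pmod2$. Both $G$ and $\theta$ preserve this parity, which identifies the box reached. Finally, two leaps with the same $i$, $j$, and sign restore $z_j$ and change $z_i$ by $\pm2$. ∎

*Proof of Theorem 4.1(2).* Each $\Omega_\xi$ is a product of $m$ arithmetic progressions with difference $2$ and at most $n/2$ terms. Cut each progression into at most $\lceil n/(2L)\rceil$ runs of at most $L$ consecutive terms. Products of runs partition $\Omega$ into at most $2\lceil n/(2L)\rceil^m$ *blocks*.

Choose $\zeta:\Delta\to B$ with $p(\zeta d)=d$, and take $\rho$ from Lemma A.7. Put the offset $0$ in a class of its own, and classify each other $d$ by the block containing $\rho\zeta d$. This partition does not depend on the head.

If $L\varepsilon$ is not small, take $\bar\ell=0$ and use $\operatorname{dist}\le2$. We may therefore assume that $L\varepsilon$ is small, so that $\eta\le C\varepsilon$ by part 1.

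On a run $x_1<\dots<x_s$, consider the cycle that visits the odd indices in increasing order and then the even indices in decreasing order. Each step changes the index by at most $2$. On a block, these cycles give $m$ commuting permutations, one per coordinate. By Lemma A.7, each moves every point by at most four leaps.

For every block and coordinate, independently raise the corresponding cycle to a uniform power in $\{0,\dots,s-1\}$. Let $\tau$ be the product, acting as the identity outside $\Omega$. For $z\in\Omega$, the point $\tau z$ is uniform in the block of $z$.

Every outcome $\tau$ is a product of at most $mL$ permutations, each of which applies one cycle on some blocks and fixes all other points. These permutations are $\mathcal S_1$-local with a common length bound. Lemma A.1 and (2) give
$$
\operatorname{cost}(\tau)\le(1+C\eta)^{mL}-1\le CL\varepsilon.
$$
The array $\tilde w=\mathbb E[w\circ\tau]$ is thus constant on each block and satisfies $\|\tilde w-w\|\le CL\varepsilon$. Put $\bar w=\tilde w\circ\rho$. By Lemma A.1,
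$$
\|\bar w-w\|\le\|(\tilde w-w)\circ\rho\|+\operatorname{cost}(\rho)\le CL\varepsilon. \tag{8}
$$

Carry out this construction for every $q$, and set $\bar\ell_d(q,k)=\log\bar w_{\zeta d}(k)$. These scores are constant on the classes. Lemma A.6 with $\iota=\zeta\circ p$ shows that, for every window and labeling,
$$
\sum_{z\in W}\big|e^{\bar\ell_{p(z)}(q,K_z)}-w_z(K_z)\big|\le CL\varepsilon\,M_W(K)<M_W(K).
$$
Every row of $\bar\ell$ therefore has a finite score, so $\bar\ell$ is a head. By (7), $\operatorname{dist}(\ell,\bar\ell)\le CL\varepsilon$. ∎

*Proof of Theorem 4.1(3).* Take $L=n$. Each box of $\Omega$ is then a single block, and Lemma A.7 shows that the partition consists of the rigid classes. This gives the distance bound.

If $\varepsilon=0$, then (8) gives $w=\bar w$, so $\ell=\bar\ell$ is collapsed. Conversely, $p(z)$ and $p(gz)$ always lie in the same rigid class. A collapsed head therefore has $\operatorname{tie}(\ell)=0$ and is exactly equivariant. ∎

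### A.6 The rotary lower bound

*Proof of Theorem 4.2.* For $1\le j\le m$ and $x\in\mathbb R^m$, let
$$P_j(x)=\sum_{i=1}^m\cos^j(2\pi x_i).$$
Let $x(d)\in[0,1)^m$ be the vector of fractional parts of $d/n,d/n^2,\dots,d/n^m$. Take a single query and keys $(j,b)\in\{1,\dots,m\}\times\mathbb R$, and define
$$
\ell_d(q,(j,b))=\beta P_j(x(d))+b,\qquad \beta=\frac{n\varepsilon}{4\pi m^2}.
$$

*Rotary form.* Each score is a linear combination of $1$ and the functions $\cos(2\pi ad/n^i)$ with $1\le a,i\le m$. Let $R_d$ rotate one plane through each of these $m^2$ angles and fix one more coordinate. Take $q$ equal to $(1,0)$ in each plane and $1$ in the last coordinate, and store the coefficients in the key. The score is then $q^\top R_dk$.

*Equivariance error.* For $z\in B$,
$$
\frac{p(z)}{n^i}\equiv\frac{z_i}{n}+\frac1{n^i}\sum_{l<i}n^{l-1}z_l\pmod1, \tag{9}
$$
and the last term has absolute value below $1/n$. Each $P_j$ is periodic and $2\pi m^2$-Lipschitz in the maximum norm. Hence $|P_j(x(p(z)))-P_j(z/n)|\le2\pi m^2/n$. Since $P_j(gz/n)=P_j(z/n)$, replacing $z$ by $gz$ changes each score by at most $\varepsilon$.

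The derivative of softmax at a probability vector $\mu$, in a direction $f$, has $\ell^1$ norm $\mathbb E_\mu|f-\mathbb E_\mu f|\le(\operatorname{Var}_\mu f)^{1/2}\le\|f\|_\infty$. Therefore $\operatorname{def}(\ell)\le\varepsilon$.

*Separating two offsets.* Suppose a head $\ell'$ has $\ell'_d=\ell'_{d'}$ for distinct $d,d'\in[0,N-1]$. In the row of cell $0$, place the key $(j,0)$ at offsets $d,d'$ and the key $(j,b)$ elsewhere. The head $\ell'$ gives the two offsets equal weight. Letting $b\to-\infty$ shows that
$$
\operatorname{dist}(\ell,\ell')\ge\tanh\Big(\frac\beta2\,\big|P_j(x(d))-P_j(x(d'))\big|\Big)\qquad(1\le j\le m). \tag{10}
$$

*Part 1.* By Theorem 4.1, an exactly equivariant $\ell'$ is collapsed. Take $d=n^{m-1}$.

For $n\ge4$, take $d'=an^{m-1}$, where $a=n/2$ if $n$ is even and $a$ is the odd one of $(n\pm1)/2$ otherwise. The two values of $P_1$ differ by
$$\cos(2\pi/n)-\cos(2\pi a/n)\ge\cos(\pi/n)>1/5.$$
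For $n=3$, take $d'=1$. The difference is then at least $1-\cos(2\pi/9)>1/5$.

In each case $d$ and $d'$ share a rigid class. By (10), the distance is at least $\tanh(\beta/10)\ge c\min\{1,n\varepsilon\}$.

*Part 2.* Put
$$U=\prod_{i=1}^m\Big[\frac{2i-1}{4m+2},\frac{2i}{4m+2}\Big].$$
Its factors are disjoint closed subintervals of $(0,1/2)$. With $P=(P_1,\dots,P_m)$, we claim that
$$
\|x-x'\|_\infty\le C\|P(x)-P(x')\|_\infty\qquad(x,x'\in U). \tag{11}
$$
By Newton's identities, the coefficients of $\chi_x(s)=\prod_l(s-\cos2\pi x_l)$ are fixed polynomials in $P(x)$. Since $\chi_{x'}(\cos2\pi x'_i)=0$, it follows that
$$|\chi_x(\cos2\pi x'_i)|\le C\|P(x)-P(x')\|_\infty.$$
In the product on the left, the factors with $l\ne i$ have absolute value at least $c$. The remaining factor has absolute value at least $c|x_i-x'_i|$. This proves (11).

For $z\in\Lambda$, equation (9) gives $\|x(p(z))-z/n\|_\infty<1/n$. Hence, for $n\ge n_0(m)$, at least $cn^m$ points $z\in\Lambda$ satisfy $x(p(z))\in U$.

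Let $\operatorname{dist}(\ell,\ell')\le\delta\le1/2$, and suppose two such points have $\ell'_{p(z)}=\ell'_{p(z')}$. By (10), their values of $P$ differ by at most $3\delta/\beta$ in each coordinate. By (11) and $\varepsilon\le\delta$,
$$\|z-z'\|_\infty\le2+Cn\delta/\beta\le C\delta/\varepsilon.$$
Each score function thus serves at most $(C\delta/\varepsilon)^m$ of these points, which proves the bound. For $n<n_0(m)$, decrease $c$ so that the asserted bound is at most $1$. ∎

*Proof of Corollary 4.3.* For $\varepsilon=0$, Theorem 4.1 gives $1\le\kappa\le3$. Suppose $\varepsilon>0$. The lower bound follows from $\kappa\ge1$ and from Theorem 4.2 applied with error $\min\{\varepsilon,\delta\}$.

For the upper bound, we always have $\kappa\le|\Delta|<2n^m$. Let $C_0\ge1$ be the constant of Theorem 4.1. If $C_0\varepsilon>\delta$, this bound already suffices. Otherwise take $L=\lfloor\delta/(C_0\varepsilon)\rfloor$ in Theorem 4.1(2), which gives $\kappa\le C(1+n\varepsilon/\delta)^m$. ∎

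### A.7 Arbitrary channel actions

With a multiplicative error, the self-edge argument of Hong et al. remains available.

*Proof of Proposition 4.4.* Use the constant inputs $Q\equiv q$ and $K\equiv k$, and put $f(z)=\ell_{p(z)}(q,k)-\ell_0(q,k)$. For $z=v-u$, we have $f(z)=\log(A_{uv}/A_{uu})$. The corresponding logarithm on the transformed input is within $2\varepsilon$ of $f(z)$ and depends on $z$ only through $p(gz)$. Hence $p(gz)=p(gz')$ implies $|f(z)-f(z')|\le4\varepsilon$.

For $i\ne j$, some $g$ maps $\pm ne_j\pm e_i$ to $ne_1-e_2$, on which $p$ vanishes. So $f$ changes by at most $4\varepsilon$ along every *jump*
$$z\longmapsto z-\operatorname{sgn}(z_j)\,ne_j\pm e_i\qquad(z_j\ne0)$$
that stays in $B$.

Let $z,z'\ne0$ have offsets in the same rigid class. As in Lemma A.7, at most $m-1$ jumps from each point make all its coordinates nonzero. At most $m$ more make the two points congruent modulo $2$ while keeping their coordinates nonzero.

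Two successive jumps with the same $i$, $j$, and sign add $\pm2e_i$. We can therefore match the coordinates one at a time, using at most $2(n-1)$ jumps for each. The total is at most
$$2(m-1)+m+2m(n-1)\le3mn,$$
so $|f(z)-f(z')|\le12mn\varepsilon$. ∎
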